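\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\Cov}{Cov}

\title{A Short Consistency Proof for Estimators of the Asymptotic Variance of Univariate and Multivariate Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tests based on sums of spatially dependent observations require an estimate of the asymptotic variance, the sum of all autocovariances. Prause and Steland proved that lag-truncation estimators of this parameter are consistent for $\R^p$-valued $\varphi$-mixing random fields on $\Z^q$. We give a short, self-contained proof of their theorem. The covariance of two lagged products is written as the mean of three factors, of which the outer two are centered. Grouping the middle factor with a suitable neighbour bounds this covariance independently of the lag. Hence there is no need to determine the mixing coefficients of the product fields or to control constants that grow with the lag. The same argument yields mean square consistency for every $p$, covers thresholding estimators, and relaxes the condition on the truncation lag from $m=o(n^{1/3})$ to $m=o(n^{1/2})$.
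\\[0.2cm]
\textbf{MSC 2020 subject classifications:} 62M40, 60G60, 62H12.
\\[0.2cm]
\textbf{Keywords and phrases:} Covariance inequality, long-run variance, $\varphi$-mixing, random field, sample autocovariance, thresholding.
\end{abstract}

\section{Introduction}

The noise in an image, or in a series of images, is usually correlated between nearby pixels and nearby frames. Suppose that such data are compared with a reference, and that under the null hypothesis the deviations form a centered stationary random field $\{\xi_{\bm i}:\bm i\in\Z^q\}$ with values in $\R^p$. The field is observed on the box $\Gamma_{\bm n}=\prod_{k=1}^q\{1,\dots,n_k\}$, which has $|\bm n|=n_1\cdots n_q$ sites. A test based on $S_{\bm n}=\sum_{\bm i\in\Gamma_{\bm n}}\xi_{\bm i}$ is calibrated by a central limit theorem such as that of \cite{Deo}, whose limit law has the covariance matrix
\begin{equation}\label{sigma}
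\sigma^2=\lim_{\bm n\to\infty}\frac{\E(S_{\bm n}S_{\bm n}')}{|\bm n|}
=\sum_{\bm j\in\Z^q}\gamma(\bm j),
\qquad \gamma(\bm j)=\E(\xi_{\bm 0}\xi_{\bm j}').
\end{equation}
Here $\bm n\to\infty$ means that every coordinate tends to infinity. Since $\sigma^2$ is unknown, it has to be estimated. The main theorem of Prause and Steland \cite[Theorem~2.1]{PS} states that a weighted sum of sample autocovariances does this consistently if the field is $\varphi$-mixing at a suitable rate and has four moments.

The purpose of this paper is to simplify the proof of that theorem. The main task is to bound the variance of a sample autocovariance whose lag $\bm j$ grows with the sample size. In \cite{PS} this takes three steps. The products $\xi_{\bm i}\xi_{\bm i+\bm j}'$ are shown to form a $\varphi$-mixing field, with coefficients shifted by an amount depending on $\bm j$ (Lemma~5.1 there). A variance bound for sums of mixing fields is applied to this new field (Lemmas~5.3 and~5.4). Finally, the constant in that bound, an infinite series depending on $\bm j$, is split into two parts whose growth in $\bm j$ is estimated separately.

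We replace these steps by one observation. The covariance of two lagged products has the form $\E(UVW)$, where $U$ is the first product minus its mean and $V,W$ are the factors of the second. Both $U$ and $W$ are centered, so
\begin{equation}\label{regroup}
\Cov(U,VW)=\E(UVW)=\Cov(UV,W).
\end{equation}
If $U$ and $W$ are separated by a slab of width $r$, then one of these two covariances is taken across a slab of width at least $r/2$, wherever $V$ lies. The lag therefore does not enter the bound at all. The theorem then follows, as in \cite{PS}, from the triangle inequality and dominated convergence.

The closest earlier arguments concern time series. Newey and West \cite{NW} use a variance bound that grows with the lag, as \cite{PS} do. Hansen \cite{Hansen} treats lagged products as mixingales in order to reach truncation lags $o(n^{1/2})$; see also the correction in \cite{deJong}. Lag-uniform bounds for summed covariances of products also appear, under $\alpha$-mixing and higher moments, in work on weak ARMA models \cite{FRZ,BR}. Thus the aim of bounding all lags at once is not new. Nor is the device of cutting a product at a wide gap between its indices, which is standard in moment inequalities, see \cite[Section~20]{Bil} and \cite{DL}. Our contribution is its use in the form (\ref{regroup}), which leaves no remainder terms and works in every dimension under exactly the moment and mixing assumptions of \cite{PS}.

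Other results address different weights or different estimators. For time series, de Jong and Davidson \cite{dJD} need fewer moments, but their weights come from a regular kernel, whereas ours need only be bounded and tend to one. Conley \cite{Conley} studies $\alpha$-mixing fields in the plane, and Baumhakel, H\"ormann and Neumann \cite{BHN} prove consistency of an estimator built from block means of a lattice field.

Section~\ref{sec:est} states the consistency theorem, and Section~\ref{sec:th} extends it to thresholding estimators. All proofs are in Section~\ref{sec:proofs}, including that of the one classical covariance inequality we need. The results of \cite{PS} on limit distributions, subsampling and multiplicative models are not considered here.

\section{Lag-Truncation Estimation of the Asymptotic Variance}\label{sec:est}

\subsection{Consistency for general random fields}

We work in the setting of \cite{PS}. For $\bm h\in\Z^q$ write $h^\star=\max_k|h_k|$, and let $n_\star=\min_k n_k$. The norm $\|\cdot\|_\infty$ of a matrix is its largest absolute entry, and $\|X\|_{L_a}=(\E|X|^a)^{1/a}$ for a random variable $X$.

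The sites available at lag $\bm j$ form the set $\Gamma_{\bm n}(\bm j)=\{\bm i\in\Gamma_{\bm n}:\bm i+\bm j\in\Gamma_{\bm n}\}$, of cardinality $N_{\bm n}(\bm j)=\prod_k(n_k-|j_k|)_+$. Given truncation lags $\bm m=\bm m_{\bm n}\in\N^q$ with $m_k<n_k$, let $\Lambda_{\bm m}=\prod_k\{-m_k,\dots,m_k\}$ and
\begin{equation}\label{estimator}
\wh\gamma_{\bm n}(\bm j)=\frac1{N_{\bm n}(\bm j)}\sum_{\bm i\in\Gamma_{\bm n}(\bm j)}\xi_{\bm i}\xi_{\bm i+\bm j}',
\qquad
\wh\sigma_{\bm n}^2=\sum_{\bm j\in\Lambda_{\bm m}}w_{\bm m}(\bm j)\,\wh\gamma_{\bm n}(\bm j).
\end{equation}
Two conditions are imposed on the real weights.
\begin{itemize}
\item[(W1)] For each fixed $\bm j$, $w_{\bm m}(\bm j)\to1$ as $\bm m\to\infty$.
\item[(W2)] $C_w=\sup_{\bm m,\bm j}|w_{\bm m}(\bm j)|$ is finite.
\end{itemize}

Dependence is measured between half-spaces. For $1\le k\le q$ and $t\in\Z$ let $\A^-(k;t)=\sigma(\xi_{\bm i}:i_k\le t)$ and $\A^+(k;t)=\sigma(\xi_{\bm i}:i_k\ge t)$. The non-increasing sequence of mixing coefficients is given by $\varphi(0)=1$ and, for $r\ge1$,
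\[
\varphi(r)=\max_{1\le k\le q}\sup\bigl\{|\PP(B\mid A)-\PP(B)|:A\in\A^-(k;0),\ B\in\A^+(k;r),\ \PP(A)>0\bigr\}.
\]

\medskip\noindent
\textbf{Assumption 1:} The field $\{\xi_{\bm i}\}$ is strictly stationary and centered, its coordinates satisfy $\kappa=\max_{1\le\nu\le p}\|\xi_{\bm 0}^{(\nu)}\|_{L_4}<\infty$, and
\begin{equation}\label{mixing}
\sum_{r=1}^\infty r^{q-1}\varphi^{1/2}(r)<\infty.
\end{equation}

\begin{theorem}\label{main}
Let Assumption~1, (W1) and (W2) hold. Then the series in (\ref{sigma}) converges absolutely and equals the limit stated there. If $\bm m\to\infty$ as $\bm n\to\infty$, with
\begin{equation}\label{band}
2m_k\le n_k\ \text{ for all $k$ eventually},\qquad \frac{|\bm m|^2}{|\bm n|}\to0,
\end{equation}
then
\[
\E\|\wh\sigma_{\bm n}^2-\sigma^2\|_\infty^2\to0 .
\]
In particular, $\|\wh\sigma_{\bm n}^2-\sigma^2\|_\infty\to0$ in $L_1$ and in probability.
\end{theorem}

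In place of (\ref{band}), \cite{PS} assume $(m^\star)^3/n_\star\to0$. This implies (\ref{band}), because then $m^\star/n_\star\to0$ and $|\bm m|^2/|\bm n|\le((m^\star)^2/n_\star)^q\to0$. All other hypotheses are the same. Hence Theorem~\ref{main} contains their Theorem~2.1 on weak consistency. It also contains their Theorem~2.2, which gives convergence in $L_2$ for $p=1$ and in $L_1$ for $p>1$.

The theorem rests on the following bound, which also gives the consistency of each sample autocovariance \cite[Corollary~2.1]{PS}.

\begin{theorem}\label{uniform}
Under Assumption~1 there is a finite constant $K$, depending only on $q$ and $\varphi$, such that
\[
\E\bigl(\wh\gamma_{\bm n}(\bm j)_{\nu\mu}-\gamma(\bm j)_{\nu\mu}\bigr)^2\le\frac{K\kappa^4}{N_{\bm n}(\bm j)}
\]
for all $1\le\nu,\mu\le p$ and all $\bm n,\bm j$ with $N_{\bm n}(\bm j)>0$.
\end{theorem}

\subsection{Discussion of the assumptions}

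The counterpart of Theorem~\ref{uniform} in \cite{PS} has an additional factor of order $(m^\star)^q$, and this factor accounts for the cube in their condition on $\bm m$. The order in Theorem~\ref{uniform} cannot be improved: for an i.i.d.\ real field with unit variance and $\bm j\ne\bm 0$, the left-hand side equals $1/N_{\bm n}(\bm j)$. We do not claim that (\ref{band}) is necessary for Theorem~\ref{main}, since errors at different lags may cancel.

For $q\ge2$, mixing conditions between infinite index sets can be restrictive. Bradley \cite{Bradley} shows that some versions of $\varphi$-mixing reduce to finite-range dependence. We use no such reduction, and the proof is the same for time series and for fields.

\section{Threshold Estimation of the Asymptotic Variance}\label{sec:th}

To reduce variability, \cite{PS} propose to shrink or discard small sample autocovariances. Given a measurable function $g:\R^2\to[0,1]$ and thresholds $c_{\bm n}(\bm j)$, their estimator has the entries
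\[
(\wh\sigma^2_{\bm n,th})_{\nu\mu}=\sum_{\bm j\in\Lambda_{\bm m}}w_{\bm m}(\bm j)\,g\bigl(\wh\gamma_{\bm n}(\bm j)_{\nu\mu},c_{\bm n}(\bm j)\bigr)\,\wh\gamma_{\bm n}(\bm j)_{\nu\mu}.
\]

\medskip\noindent
\textbf{Assumption 2:} Whenever $\gamma(\bm j)_{\nu\mu}\ne0$, we have $\E\,g(\wh\gamma_{\bm n}(\bm j)_{\nu\mu},c_{\bm n}(\bm j))\to1$ as $\bm n\to\infty$.

\begin{theorem}\label{threshold}
If Assumption~2 is added to the hypotheses of Theorem~\ref{main}, then $\E\|\wh\sigma_{\bm n,th}^2-\sigma^2\|_\infty^2\to0$.
\end{theorem}

This contains Theorems~3.1 and~3.2 of \cite{PS}. For the cut-off rule $g(x,c)=1_{\{|x|>c\}}$, Theorem~\ref{uniform} and Chebyshev's inequality show that Assumption~2 holds if $\limsup_{\bm n}c_{\bm n}(\bm j)<|\gamma(\bm j)_{\nu\mu}|$ for every non-zero entry. This is the case, for example, if $c_{\bm n}(\bm j)\to0$ for each $\bm j$.

\section{Proofs}\label{sec:proofs}

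Since $\|\bm A\|_\infty^2\le\sum_{\nu,\mu}a_{\nu\mu}^2$ for a matrix $\bm A=(a_{\nu\mu})$, it suffices to treat one entry. Fix $\nu,\mu$, put $x_{\bm i}=\xi_{\bm i}^{(\nu)}$ and $y_{\bm i}=\xi_{\bm i}^{(\mu)}$, and let $\gamma$, $\sigma^2$ and their estimators denote the $(\nu,\mu)$ entries from now on.

\subsection{Proofs of Section~\ref{sec:est}}

The first lemma is a weak form of Ibragimov's classical inequality \cite{Ibr}, see also \cite[Section~20, Lemma~1]{Bil}. We include a proof for completeness.

\begin{lemma}\label{ibragimov}
Let $(a,b)=(2,2)$ or $(4/3,4)$, and let $d\ge0$ be an integer. If $X\in L_a$ is $\A^-(k;t)$-measurable and $Z\in L_b$ is $\A^+(k;t+d)$-measurable, then
\[
|\Cov(X,Z)|\le2\varphi^{1/2}(d)\,\|X\|_{L_a}\|Z\|_{L_b}.
\]
\end{lemma}

\begin{proof}
By approximation in $L_a$ we may assume that $X$ takes finitely many values. Let $A=\{X=x\}$ have positive probability, and consider the signed measure $\lambda=\PP(\,\cdot\mid A)-\PP$ on $\sigma(Z)$. Its variation $|\lambda|$ is at most $\PP(\,\cdot\mid A)+\PP$ and, by stationarity, has total mass at most $2\varphi(d)$. The Cauchy--Schwarz inequality for $\int|Z|\,\mathrm d|\lambda|$ therefore shows that $D=\E(Z\mid X)-\E Z$ satisfies
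\[
D^2\le2\varphi(d)\bigl(\E(Z^2\mid X)+\E Z^2\bigr).
\]
Taking $L_{b/2}$-norms gives $\|D\|_{L_b}^2\le4\varphi(d)\|Z\|_{L_b}^2$. Now apply H\"older's inequality to $\Cov(X,Z)=\E(XD)$.
\end{proof}

Define
\[
\psi(\bm h)=2\varphi^{1/2}\bigl(\lceil h^\star/2\rceil\bigr),\qquad K=\sum_{\bm h\in\Z^q}\psi(\bm h).
\]
Only $O(d^{q-1})$ points $\bm h$ satisfy $\lceil h^\star/2\rceil=d$, so $K<\infty$ by (\ref{mixing}). The next lemma is the key step: its right-hand side does not involve the lag $\bm j$.

\begin{lemma}\label{key}
For all $\bm i,\bm l,\bm j\in\Z^q$,
\[
|\Cov(x_{\bm i}y_{\bm i+\bm j},\,x_{\bm l}y_{\bm l+\bm j})|\le\kappa^4\psi(\bm l-\bm i).
\]
\end{lemma}

\begin{proof}
Let $r=\max_k|l_k-i_k|$ and $d=\lceil r/2\rceil$. By symmetry we may assume that $l_k=i_k+r$ for some $k$. Call the $k$th coordinate of a site its height. If $t$ is the larger of the heights of $\bm i$ and $\bm i+\bm j$, then $t+r$ is the larger of the heights of $\bm l$ and $\bm l+\bm j$. Write
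\[
U=x_{\bm i}y_{\bm i+\bm j}-\gamma(\bm j),\qquad VW=x_{\bm l}y_{\bm l+\bm j},
\]
where $W$ is a factor at height $t+r$ and $V$ is the other factor. Then $U$ is $\A^-(k;t)$-measurable and $\|U\|_{L_2}\le\|x_{\bm i}y_{\bm i+\bm j}\|_{L_2}\le\kappa^2$. Since $\E U=\E W=0$, the covariance in question equals both $\Cov(U,VW)$ and $\Cov(UV,W)$.

If $V$ has height at least $t+d$, then $VW$ is $\A^+(k;t+d)$-measurable, and Lemma~\ref{ibragimov} gives
\[
|\Cov(U,VW)|\le2\varphi^{1/2}(d)\,\|U\|_{L_2}\|VW\|_{L_2}.
\]
Otherwise $V$ has height at most $t+d-1\le t+r-d$. Then $UV$ is $\A^-(k;t+r-d)$-measurable, and Lemma~\ref{ibragimov} gives
\[
|\Cov(UV,W)|\le2\varphi^{1/2}(d)\,\|UV\|_{L_{4/3}}\|W\|_{L_4}.
\]
By H\"older's inequality, both products of norms are at most $\|U\|_{L_2}\|V\|_{L_4}\|W\|_{L_4}\le\kappa^4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{uniform}]
The estimator $\wh\gamma_{\bm n}(\bm j)$ is unbiased. Expanding its variance and using Lemma~\ref{key}, we obtain
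\[
\E\bigl(\wh\gamma_{\bm n}(\bm j)-\gamma(\bm j)\bigr)^2
\le\frac{\kappa^4}{N_{\bm n}(\bm j)^2}\sum_{\bm i,\bm l\in\Gamma_{\bm n}(\bm j)}\psi(\bm l-\bm i)
\le\frac{K\kappa^4}{N_{\bm n}(\bm j)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Lemma~\ref{ibragimov}, applied in a direction $k$ with $|j_k|=j^\star$, gives $|\gamma(\bm j)|\le2\kappa^2\varphi^{1/2}(j^\star)\le\kappa^2\psi(\bm j)$. Hence $\sum_{\bm j}|\gamma(\bm j)|<\infty$. The $(\nu,\mu)$ entry of $\E(S_{\bm n}S_{\bm n}')/|\bm n|$ is $\sum_{\bm j}\gamma(\bm j)N_{\bm n}(\bm j)/|\bm n|$, so (\ref{sigma}) follows by dominated convergence.

Set $w_{\bm m}(\bm j)=0$ for $\bm j\notin\Lambda_{\bm m}$, which preserves (W1) and (W2). Then
\begin{equation}\label{split}
\wh\sigma_{\bm n}^2-\sigma^2
=\sum_{\bm j\in\Lambda_{\bm m}}w_{\bm m}(\bm j)\bigl(\wh\gamma_{\bm n}(\bm j)-\gamma(\bm j)\bigr)
+\sum_{\bm j\in\Z^q}\bigl(w_{\bm m}(\bm j)-1\bigr)\gamma(\bm j).
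\end{equation}
The second sum tends to zero by (W1), (W2) and dominated convergence. The first has at most $3^q|\bm m|$ terms, and eventually $N_{\bm n}(\bm j)\ge2^{-q}|\bm n|$ for all of them. By the triangle inequality and Theorem~\ref{uniform}, its $L_2$-norm is at most
\begin{equation}\label{rate}
3^q|\bm m|\,C_w\,\kappa^2\sqrt{\frac{2^qK}{|\bm n|}},
\end{equation}
which tends to zero by (\ref{band}).
\end{proof}

\subsection{Proofs of Section~\ref{sec:th}}

\begin{proof}[Proof of Theorem~\ref{threshold}]
Let $G_{\bm n}(\bm j)=g(\wh\gamma_{\bm n}(\bm j),c_{\bm n}(\bm j))$ for $\bm j\in\Lambda_{\bm m}$, and $G_{\bm n}(\bm j)=0$ otherwise. Identity (\ref{split}) holds for $\wh\sigma_{\bm n,th}^2$ with the random weights $w_{\bm m}(\bm j)G_{\bm n}(\bm j)$. These are bounded in absolute value by $C_w$, so (\ref{rate}) still bounds the $L_2$-norm of the first sum. The $L_2$-norm of the second sum is at most
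\[
\sum_{\bm j\in\Z^q}\bigl(|w_{\bm m}(\bm j)-1|+C_w\|1-G_{\bm n}(\bm j)\|_{L_2}\bigr)\,|\gamma(\bm j)|.
\]
If $\gamma(\bm j)\ne0$, then $\E(1-G_{\bm n}(\bm j))^2\le1-\E G_{\bm n}(\bm j)\to0$ by Assumption~2. Dominated convergence finishes the proof.
\end{proof}

\end{document}
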